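\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\id}{{\textnormal{id}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Uniqueness is enough: a characterization of Lipschitz kernel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel machine is a reproducing kernel Hilbert space of endofunctions $f$ for which the equation $x = g + f(x)$ is always well posed. We characterize kernel machines among all $\lambda$-Lipschitz kernels with self-adjoint values on a real Hilbert space. If solutions are unique for every $f$, then they exist, depend continuously on $f$, and are $2\exp(2\lambda^2\|f\|^2)$-Lipschitz in the input $g$. No layers, time variable, compactness, or smoothness are needed, and the exponent is optimal up to a factor of four. More generally, for any such kernel, a two-point formula gives the exact radius of the largest open ball of machines around the origin. We deduce a Jacobian criterion in the differentiable case and a generalization bound for kernel machines with bounded trace. We also exhibit kernel machines that admit no filtration, and prove an analogous theorem for activations with gains in $L^p$.
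\end{abstract}

\section{Introduction}

\paragraph{Background.}
Vertechi and Bergomi~\cite{VB20} describe a neural network as a single endofunction $f$ on the space of all activations. They call $f$ a {\em machine} when $x = g + f(x)$ has a unique solution that depends continuously on the input $g$. To search for architectures, they introduce {\em kernel machines}: reproducing kernel Hilbert spaces consisting entirely of machines, in which one can optimize without constraints. Their two constructions, and the later theory of finite depth~\cite{VB22}, start from a filtration. Thus, an order of computation must be chosen before the search begins.

Equilibrium models~\cite{BKK} dispense with this order. Their well-posedness is usually secured by a contraction, monotonicity, or Perron--Frobenius condition~\cite{EGTAT,WK}; see~\cite{CE,GPKB} for recent developments. For kernels, the Lipschitz estimate of~\cite{vWS} guarantees that all functions of sufficiently small norm are contractions. None of these conditions is necessary for well-posedness. The obvious necessary condition is uniqueness of solutions. Classical ways of passing from uniqueness to existence, such as the Fredholm alternative and its nonlinear versions~\cite{Lasota}, rely on compactness and give no explicit estimate.

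\paragraph{Aim.}
We wish to determine which kernels are kernel machines, and whether the kernel norm controls the resulting network when nothing is known about its architecture. We use the notion of kernel adopted in~\cite{VB20}, which requires self-adjoint values. We retain the Lipschitz hypothesis of~\cite[Thm.~5]{VB20} and discard the filtration.

\paragraph{Contributions.}
To a $\lambda$-Lipschitz kernel $K$ with self-adjoint values we associate the number
\begin{equation*}
    \rho_K = \inf_{x \neq y} \left| \bigl(K(x,x) + K(y,y) - 2K(x,y)\bigr)^{-1/2} (x-y) \right| \in [1/\lambda, \infty].
\end{equation*}
It is elementary that uniqueness fails for some functions of norm close to $\rho_K$, if this number is finite. Our main result, Theorem~\ref{thm:main}, shows that this is the only obstruction: every $f$ of norm less than $\rho_K$ is a machine, with an explicit, dimension-free stability bound. In particular, $K$ is a kernel machine if and only if $\rho_K = \infty$, and in that case
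\begin{equation}
    \label{eq:universal}
    \Lip\bigl((\id - f)^{-1}\bigr) \le 2\exp\bigl(2\lambda^2\|f\|^2\bigr).
\end{equation}
The closest classical estimate is Carleman's inequality $\|(\id - A)^{-1}\| \le \exp\bigl((1+\|A\|_{HS}^2)/2\bigr)$ for quasinilpotent Hilbert--Schmidt operators~\cite[Sect.~XI.6]{DS}. In~\eqref{eq:universal} the maps are nonlinear, and their derivatives, if they exist, need not be compact or quasinilpotent. The proof rests on one observation: self-adjointness lets us cancel the first-order effect of moving a point by adjusting $f$. A near failure of uniqueness can then be turned into an exact one.

Within the same class of kernels, we obtain three consequences. When all functions are $C^1$, the radius $\rho_K$ can be read from their Jacobians. Strong limits of uniformly Lipschitz kernel machines are kernel machines. Finally, kernel machines with bounded trace satisfy a norm-based generalization bound, without the monotonicity or contraction assumed in earlier bounds for implicit networks~\cite{PWK,FB}.

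\paragraph{Structure.}
Section~\ref{sec:collisions} introduces {\em collisions} and shows how to repair approximate ones. Section~\ref{sec:kernel} proves the main theorem and its consequences. Section~\ref{sec:examples} tests the sharpness of the result, applies it to equations that have no order of computation, and extends the principle beyond Hilbert norms.

\section{Collisions}
\label{sec:collisions}

Throughout, $X \neq 0$ is a real Hilbert space, of any dimension, with norm $|\cdot|$.

\subsection{Machines and kernels}

We begin by recalling the terminology of~\cite{VB20}. A continuous endofunction $f$ is a {\em machine} if $\id - f$ is a homeomorphism. Its {\em stable state} is $S_f = (\id - f)^{-1}$. A continuous family of machines $f_p$ is a {\em parametric machine} if $(p, g) \mapsto S_{f_p}(g)$ is continuous.

\begin{definition}
    \label{def:kernel}
    A {\em kernel} is a map $K\colon X \times X \to \mathcal L(X)$ such that
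    \begin{equation*}
        K(x,y) = K(x,y)^* = K(y,x)
        \quad\text{and}\quad
        \sum_{i,j} \langle c_i, K(x_i, x_j) c_j\rangle \ge 0
    \end{equation*}
    for all $x, y \in X$ and all finite families $x_i, c_i \in X$. It is a {\em kernel machine} if its reproducing kernel Hilbert space (RKHS) $H$, with the evaluation map $H \times X \to X$, is a parametric machine.
\end{definition}

Sums of scalar kernels multiplied by positive operators are kernels in this sense. We write $\|\cdot\|$ for the norm of $H$, and define $K_x\colon X \to H$ by $K_x c = K(\cdot, x)c$. Then $K_x^* f = f(x)$ and $K_x^* K_y = K(x,y)$. Increments of functions in $H$ are governed by the positive operator
\begin{equation*}
    D(x,y) = (K_x - K_y)^*(K_x - K_y) = K(x,x) + K(y,y) - 2K(x,y).
\end{equation*}

\begin{definition}
    Let $\lambda > 0$. A kernel is {\em $\lambda$-Lipschitz} if $\|D(x,y)\| \le \lambda^2 |x-y|^2$ for all $x, y \in X$.
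\end{definition}

Equivalently, $\|K_x - K_y\| \le \lambda|x-y|$, or $\Lip(f) \le \lambda\|f\|$ for all $f \in H$. By the uniform boundedness principle, such a $\lambda$ exists as soon as every $f \in H$ is Lipschitz. Dividing $K$ by $\lambda^2$ preserves the set $H$ and multiplies its norm by $\lambda$, so in proofs we may take $\lambda = 1$.

We will identify specific spaces through feature maps~\cite{CDTU}. If $W$ is a Hilbert space and $\Psi_x\colon W \to X$ are bounded operators, the RKHS of $\Psi_x\Psi_y^*$ consists of the functions $x \mapsto \Psi_x w$, with the quotient norm inherited from $W$.

\subsection{Collision radius}

\begin{definition}
    A {\em collision} of $f$ is a pair $x \neq y$ with $x - f(x) = y - f(y)$. The {\em collision radius} of $K$ is
    \begin{equation*}
        \rho_K = \inf\{\|f\| : f \in H \text{ has a collision}\},
    \end{equation*}
    where $\inf\emptyset = \infty$.
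\end{definition}

Let us fix $x \neq y$ and abbreviate
\begin{equation*}
    z = x - y, \qquad \Delta = K_x - K_y, \qquad D = \Delta^*\Delta.
\end{equation*}
The pair is a collision of $f$ exactly when $\Delta^* f = z$, a linear equation in $f$. By polar decomposition, it is solvable if and only if $z \in \ran D^{1/2}$, and its smallest solution has norm $|D^{-1/2}z|$. Here $D^{-1/2}$ is the pseudoinverse, and we set $|D^{-1/2}z| = \infty$ for $z \notin \ran D^{1/2}$. Hence
\begin{equation}
    \label{eq:radius}
    \rho_K = \inf_{x \neq y} \bigl|D(x,y)^{-1/2}(x-y)\bigr|.
\end{equation}
Contractions have no collisions, so $\rho_K \ge 1/\lambda$. The gap can be arbitrarily large even in the presence of feedback. For $0 < \varepsilon \le 1$, the maps $(x_1, x_2) \mapsto (\varepsilon c_1 x_2, c_2 x_1)$, with norm $(c_1^2 + c_2^2)^{1/2}$, have $\lambda = 1$ and $\rho_K = \sqrt{2/\varepsilon}$.

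\subsection{Repairing approximate collisions}

Ridge regression measures how close a pair is to colliding. For $\delta > 0$, let
\begin{equation*}
    u_\delta = (D + \delta)^{-1} z, \qquad
    \phi(\delta) = \langle u_\delta, z\rangle, \qquad
    \theta(\delta) = \delta|u_\delta|^2.
\end{equation*}
Completing the square gives
\begin{equation}
    \label{eq:ridge}
    \phi(\delta) = \min_{f \in H}\left(\|f\|^2 + \frac{|z - \Delta^* f|^2}{\delta}\right) = \|\Delta u_\delta\|^2 + \theta(\delta),
\end{equation}
with minimizer $f = \Delta u_\delta$. Differentiating the resolvent gives
\begin{equation}
    \label{eq:derivative}
    \phi'(\delta) = -\theta(\delta)/\delta.
\end{equation}
Thus $\theta$ is both the part of the objective due to the residual and the growth of the objective per unit of $\log(1/\delta)$. The next lemma shows that, if $\theta$ is small at a single scale, the residual can be removed altogether.

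\begin{lemma}
    \label{lem:repair}
    Let $K$ be a $1$-Lipschitz kernel. If $\theta(\delta) < 1/4$ for some $0 < \delta \le |z|^2$, then
    \begin{equation*}
        \rho_K \le \sqrt{\phi(\delta)} + 2\theta(\delta).
    \end{equation*}
\end{lemma}
\begin{proof}
    Write $u = u_\delta$, $\theta = \theta(\delta)$, and $r = 2\delta|u|$. Then $r|u| = 2\theta$ and $r = 2\sqrt{\delta\theta} < |z|$. For $w \in X$, let $E_w = K_{x+w} - K_x$, so that $\|E_w\| \le |w|$ and $\|E_w - E_{\tilde w}\| \le |w - \tilde w|$. Consider the map
    \begin{equation*}
        T(w) = -\delta u - E_w^* E_w u.
    \end{equation*}
    For $|w|, |\tilde w| \le r$, we have
    \begin{align*}
        |T(w)| &\le r/2 + r^2|u| = r(1/2 + 2\theta) \le r,\\
        |T(w) - T(\tilde w)| &\le 2r|u|\,|w - \tilde w| = 4\theta|w - \tilde w|.
    \end{align*}
    Hence $T$ is a contraction of the closed ball of radius $r$. Let $w$ be its fixed point, $E = E_w$, and $\tilde x = x + w$. As $|w| < |z|$, we have $\tilde x \neq y$.

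    The operator
    \begin{equation*}
        \Delta^* E = K(x, \tilde x) - K(x,x) - K(y, \tilde x) + K(y,x)
    \end{equation*}
    is self-adjoint, that is, $\Delta^* E = E^*\Delta$. Let $\tilde f = (\Delta - E)u \in H$. Since $K_{\tilde x} - K_y = \Delta + E$, the cross terms cancel in
    \begin{align*}
        \tilde f(\tilde x) - \tilde f(y)
        &= (\Delta + E)^*(\Delta - E)u = Du - E^*Eu\\
        &= z - \delta u - E^*Eu = z + w = \tilde x - y.
    \end{align*}
    So $\tilde f$ has a collision. By~\eqref{eq:ridge}, $\|\tilde f\| \le \|\Delta u\| + r|u| \le \sqrt{\phi(\delta)} + 2\theta$.
\end{proof}

\section{Kernel machines}
\label{sec:kernel}

\subsection{Existence and stability}

Below the collision radius, Lemma~\ref{lem:repair} forces $\theta$ to be large at every scale. Each halving of the residual therefore costs a fixed amount of squared norm, which yields an a priori estimate. To pass from this estimate to existence, we use the classical method of continuity.

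\begin{lemma}
    \label{lem:continuity}
    Let $f$ be a Lipschitz endofunction of a Banach space. Assume that
    \begin{equation*}
        |x - y| \le L\,|(\id - \tau f)(x) - (\id - \tau f)(y)|
    \end{equation*}
    for all $x, y$ and all $\tau \in [0,1]$. Then $f$ is a machine and $\Lip(S_f) \le L$.
\end{lemma}
\begin{proof}
    Only surjectivity needs to be shown. Assume that $\id - \tau f$ is surjective, as is the case for $\tau = 0$. If $|\tilde\tau - \tau|\,L\Lip(f) < 1$, then $x \mapsto S_{\tau f}\bigl(g + (\tilde\tau - \tau)f(x)\bigr)$ is a contraction, whose fixed point solves $x = g + \tilde\tau f(x)$. We reach $\tau = 1$ in finitely many steps.
\end{proof}

\begin{theorem}
    \label{thm:main}
    Let $K$ be a $\lambda$-Lipschitz kernel. Every $f \in H$ with $\|f\| < \rho_K$ is a machine, and
    \begin{equation}
        \label{eq:main}
        \Lip(S_f) \le \frac{2}{\eta}\exp\left(\frac{2\lambda^2\|f\|^2}{\eta}\right),
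        \quad\text{where } \eta = \min\bigl\{1, \lambda(\rho_K - \|f\|)\bigr\}.
    \end{equation}
    The ball $\{\|f\| < \rho_K\}$ is a parametric machine, whereas every ball of larger radius around the origin contains a function that is not a machine.
\end{theorem}
\begin{proof}
    Let $\lambda = 1$, so that $\|f\| + \eta \le \rho_K$. Fix $x \neq y$, and let
    \begin{equation*}
        e = z - \Delta^* f = (\id - f)(x) - (\id - f)(y), \qquad \delta_0 = 4|e|^2/\eta^2.
    \end{equation*}
    As $f$ has no collision, $\delta_0 > 0$. We claim that
    \begin{equation}
        \label{eq:apriori}
        |z| \le \sqrt{\delta_0}\,\exp\bigl(2\|f\|^2/\eta\bigr).
    \end{equation}
    This is clear if $\delta_0 \ge |z|^2$. Otherwise, let $\delta_0 \le \delta \le |z|^2$. By~\eqref{eq:ridge},
    \begin{equation*}
        \phi(\delta) \le \|f\|^2 + \eta^2/4 \le (\|f\| + \eta/2)^2.
    \end{equation*}
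    If $\theta(\delta) < \eta/4$, Lemma~\ref{lem:repair} would give $\rho_K < \|f\| + \eta$, a contradiction. Hence $\theta \ge \eta/4$ on the whole interval. Moreover, $\|D\| \le |z|^2$ implies $\phi(|z|^2) \ge 1/2$. Integrating~\eqref{eq:derivative}, we obtain
    \begin{equation*}
        \frac{\eta}{4}\log\frac{|z|^2}{\delta_0}
        \le \phi(\delta_0) - \phi(|z|^2)
        \le \|f\|^2 + \frac{\eta^2}{4} - \frac12
        \le \|f\|^2,
    \end{equation*}
    which proves~\eqref{eq:apriori}. The same argument, with the same $\eta$, applies to $\tau f$ for all $\tau \in [0,1]$. By Lemma~\ref{lem:continuity}, $f$ is a machine and~\eqref{eq:main} holds.

    Let now $\tilde f$ be another element of the ball, and $\tilde x = S_{\tilde f}(\tilde g)$. Then $\tilde x = S_f\bigl(\tilde g + (\tilde f - f)(\tilde x)\bigr)$, so
    \begin{equation}
        \label{eq:perturbation}
        |S_f(g) - S_{\tilde f}(\tilde g)| \le \Lip(S_f)\left(|g - \tilde g| + |(f - \tilde f)(\tilde x)|\right).
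    \end{equation}
    The bound~\eqref{eq:main} is locally uniform in $f$, so the right-hand side tends to $0$ as $(f,g) \to (\tilde f, \tilde g)$. Evaluation is jointly continuous because $\Lip(f) \le \|f\|$. Thus the ball is a parametric machine. The last assertion follows from the definition of $\rho_K$.
\end{proof}

The case $\rho_K = \infty$ is the characterization we were looking for.

\begin{corollary}
    \label{cor:characterization}
    For a $\lambda$-Lipschitz kernel $K$, the following are equivalent.
    \begin{enumerate}
        \item $K$ is a kernel machine.
        \item For all $f \in H$, the map $\id - f$ is injective.
        \item For all $x \neq y$, we have $x - y \notin \ran D(x,y)^{1/2}$.
        \item Every $f \in H$ is a machine, and $\Lip(S_f) \le 2\exp(2\lambda^2\|f\|^2)$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    Conditions 1 and 4 each imply 2. By~\eqref{eq:radius}, both 2 and 3 say that $\rho_K = \infty$. In that case, Theorem~\ref{thm:main} gives 1 and 4.
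\end{proof}

\begin{remark}
    Many authors only require $K(x,y)^* = K(y,x)$. With $D = (K_x - K_y)^*(K_x - K_y)$, Theorem~\ref{thm:main} remains true for those kernels whose symmetrization $\frac12(K(x,y) + K(y,x))$ is positive semidefinite. Indeed, symmetrizing preserves $D$, and the statement of Lemma~\ref{lem:repair} depends on $D$ alone. This covers all translation-invariant kernels, for which $K(y,x) = K(-x,-y)$.
\end{remark}

\subsection{Differentiable machines}

Backpropagation requires $S_f$ to be differentiable, and~\cite{VB22} builds this into the definition of a machine. In our setting it follows from the differentiability of the functions in $H$. Furthermore, it suffices to look for infinitesimal collisions. We write $df_p$ for the Fr\'echet derivative of $f$ at $p$.

\begin{theorem}
    \label{thm:jacobian}
    Let $K$ be a $\lambda$-Lipschitz kernel such that every $f \in H$ is $C^1$. Then
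    \begin{equation*}
        \rho_K = \inf\{\|f\| : df_p\,v = v \text{ for some } p \in X \text{ and } v \neq 0\},
    \end{equation*}
    and $S_f$ is a $C^1$ diffeomorphism whenever $\|f\| < \rho_K$.
\end{theorem}
\begin{proof}
    Call the infimum $\rho'$. If $\|f\| < \rho_K$, then $S_f$ is Lipschitz, so $|v| \le \Lip(S_f)|v - df_p v|$ for all $p$ and $v$. Hence $\rho_K \le \rho'$.

    Conversely, fix $p$ and define $J_v\colon H \to X$ by $J_v f = df_p v$. This operator is linear in $v$ and has norm at most $\lambda|v|$. For $c \in X$, the vector $J_v^* c$ is the weak limit of $(K_{p+sv} - K_p)c/s$ as $s \to 0$. Therefore
    \begin{equation*}
        \langle J_v^* c, J_w^* \tilde c\rangle
        = \lim_{s \to 0}\lim_{t \to 0} \frac{1}{st}\bigl\langle (K_{p+sv} - K_p)c, (K_{p+tw} - K_p)\tilde c\bigr\rangle
    \end{equation*}
    is symmetric in $c$ and $\tilde c$. It follows that $K^p(v,w) = J_v J_w^*$ is a $\lambda$-Lipschitz kernel. Its RKHS is $\{df_p : f \in H\}$ with the quotient norm, so $\rho_{K^p} \ge \rho'$.

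    Let $\|f\| < \rho'$. By Theorem~\ref{thm:main} applied to $K^p$, the operator $\id - df_p$ is invertible, and the norm of its inverse is bounded independently of $p$. The Hadamard--L\'evy theorem states that a $C^1$ map of Banach spaces whose derivatives have uniformly bounded inverses is a diffeomorphism (see~\cite{Plastock}). Thus $\id - f$ is a diffeomorphism, and $\rho' \le \rho_K$.
\end{proof}

\subsection{Limits of architectures}

Infinite-depth architectures often arise as limits of finite ones. Injectivity does not in general survive a limit, but a uniform estimate does.

\begin{corollary}
    \label{cor:limits}
    Let $K_n$ be $\lambda$-Lipschitz kernels on $X$ such that $K_n(x,y) \to K(x,y)$ in the strong operator topology for all $x, y$. Then $\rho_K \ge \limsup_n \rho_{K_n}$. In particular, if every $K_n$ is a kernel machine, then so is $K$.
\end{corollary}
\begin{proof}
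    The limit $K$ is a $\lambda$-Lipschitz kernel. Let $\lambda = 1$ and suppose that the inequality fails. Passing to a subsequence, there are $R$ and $0 < \eta \le 1$ with $\rho_K < R$ and $R + \eta \le \rho_{K_n}$ for all $n$. Let $(x,y)$ be a collision of a function in $H$ of norm less than $R$. By~\eqref{eq:ridge}, $\phi(\delta) < R^2$ for every $\delta > 0$.

    For fixed $\delta$, the resolvents $(D_n + \delta)^{-1}$ converge strongly, so $\phi_n(\delta) < R^2$ for large $n$. The minimizer in~\eqref{eq:ridge} for $K_n$ then has norm at most $R$ and residual at most $R\sqrt\delta$. Theorem~\ref{thm:main} gives $|x-y| \le (2/\eta)\exp(2R^2/\eta)\,R\sqrt\delta$, which is false for small $\delta$.
\end{proof}

\subsection{Generalization}

The norm of $H$ is used in~\cite{VB20} as a regularizer. We now justify this choice for Lipschitz kernel machines with bounded trace. Let $(g,b)$ be a random pair of input and label, and let $(g_j, b_j)$, for $j = 1, \dots, m$, be independent copies. Let $\ell(x,b) \in [0,1]$ be a measurable loss, $1$-Lipschitz in $x \in X$.

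\begin{theorem}
    \label{thm:generalization}
    Let $K$ be a $\lambda$-Lipschitz kernel machine on a separable space $X$, with $\tr K(x,x) \le \kappa^2$ for all $x$. There is an absolute constant $C$ such that, for all $R > 0$ and $m \ge 2$,
    \begin{equation*}
        \E\sup_{\|f\| \le R}\left(\E\,\ell(S_f(g), b) - \frac1m\sum_{j=1}^m \ell(S_f(g_j), b_j)\right)
        \le C\kappa R\,e^{2\lambda^2R^2}\,\frac{\log m}{\sqrt m}.
    \end{equation*}
\end{theorem}

The proof builds a cover from the possible runs of an online algorithm, an idea used for linear classes in~\cite{Zhang}. Here the evaluation points move with the iterate, and it matters that every iterate is a machine.

\begin{proof}
    We may assume $\kappa > 0$. Let $L = 2e^{2\lambda^2R^2}$ and $M = \kappa RL$. Fix the sample, and consider on $H$ the pseudometric
    \begin{equation*}
        d(f,h)^2 = \frac1m\sum_{j=1}^m |S_f(g_j) - S_h(g_j)|^2.
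    \end{equation*}
    For $h \in H$, define $A_h\colon H \to X^m$ by $A_h\psi = m^{-1/2}\bigl(\psi(S_h(g_j))\bigr)_j$. Its Hilbert--Schmidt norm is at most $\kappa$. By~\eqref{eq:perturbation} and Corollary~\ref{cor:characterization},
    \begin{equation}
        \label{eq:metric}
        d(f,h) \le L\,|A_h(f-h)| \quad\text{for all } \|f\| \le R \text{ and } h \in H.
    \end{equation}
    Let $(e_i)$ be an orthonormal basis of $X^m$, and let $\gamma_{k,i}$ be independent standard Gaussians. The random vector $\zeta_k(h) = \sum_i \gamma_{k,i}A_h^*e_i \in H$ satisfies
    \begin{equation*}
        \E\|\zeta_k(h)\|^2 \le \kappa^2
        \quad\text{and}\quad
        \E|\langle\psi, \zeta_k(h)\rangle| = \sqrt{2/\pi}\,|A_h\psi|.
    \end{equation*}
    Given $N \ge 1$, let $\tau = R/(\kappa\sqrt N)$. We grow a random binary tree with root $0$, in which a node $h$ at level $k$ has children $h \pm \tau\zeta_k(h)$. Each $f$ with $\|f\| \le R$ determines a path $h_0, h_1, \dots$, by choosing the sign of $\langle f - h_k, \zeta_k(h_k)\rangle$. As $h_k$ is independent of $(\gamma_{k,i})_i$, inequality~\eqref{eq:metric} gives
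    \begin{equation*}
        \E\|f - h_{k+1}\|^2 \le \E\|f - h_k\|^2 - \frac{2\tau}{L}\sqrt{\frac2\pi}\;\E\,d(f,h_k) + \tau^2\kappa^2.
    \end{equation*}
    Summing over $k < N$, we find $\E\min_{k<N} d(f,h_k) \le \sqrt{\pi/2}\,M/\sqrt N$. So, with probability at least $1/2$, the function $f$ lies within $3M/\sqrt N$ of one of the $2^N - 1$ nodes of level less than $N$.

    Consider finitely many functions in the ball, at mutual distances greater than $6M/\sqrt N$. Some realization of the tree comes within $3M/\sqrt N$ of at least half of them, and no node does so for two. Hence there are at most $2^{N+1}$ of them. Since also $d(f,0) \le M$ by~\eqref{eq:metric}, the covering numbers of the ball satisfy $\log\mathcal N(\varepsilon) \le 38M^2/\varepsilon^2$ for $\varepsilon < M$, and $\mathcal N(\varepsilon) = 1$ for $\varepsilon \ge M$. The same bounds hold for the class of losses in the empirical $L^2$ metric.

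    By symmetrization and Dudley's entropy bound~\cite[Chapts.~4--5]{Wainwright}, for every $\alpha > 0$ the expected supremum is at most an absolute constant times
    \begin{equation*}
        \alpha + \frac{1}{\sqrt m}\,\E\int_\alpha^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon.
    \end{equation*}
    We conclude by choosing $\alpha = M/\sqrt m$.
\end{proof}

The architecture enters only through $\lambda$ and $\kappa$. For the finite-depth Gaussian machines of~\cite{VB20}, $\kappa^2$ is the number of neurons. The continuous kernels implemented there have infinite trace, and Theorem~\ref{thm:generalization} does not cover them. An infinite-dimensional example with $\kappa = 1/2$ is given in Proposition~\ref{prop:loop}.

\section{Layers and loops}
\label{sec:examples}

\subsection{Layered machines}

Feedforward examples suffice to show the limits of Corollary~\ref{cor:characterization}. First, the constant $2$ in the exponent of~\eqref{eq:universal} cannot be replaced by any number below $1/2$.

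\begin{proposition}
    \label{prop:sharp}
    For all $n \ge 1$ and $R > 0$, there is a $1$-Lipschitz Gaussian kernel machine of finite depth that contains a function $f$ with $\|f\| = R$ and $\Lip(S_f) \ge (1 + R^2/n)^{n/2}$.
\end{proposition}
\begin{proof}
    Let $X = \R^{n+1}$, and write $x_{<i} = (x_0, \dots, x_{i-1})$. Let $K$ be diagonal, with entries $k_i(x,y) = \exp(-|x_{<i} - y_{<i}|^2/2)$. This is a sum kernel machine~\cite[Prop.~1]{VB20}, and it is $1$-Lipschitz because $2 - 2k_i(x,y) \le |x-y|^2$. In the RKHS of $k_i$, the function $\langle v, x_{<i}\rangle\exp(-|x_{<i}|^2/2)$ has norm $|v|$. Hence every strictly lower triangular matrix $A$ equals $df_0$ for some $f$ with $\|f\| = \|A\|_{HS}$.

    Define $z_0 = 1$ and $z_i = R|z_{<i}|/\sqrt n$ for $1 \le i \le n$. Let the $i$-th row of $A$ be $Rz_{<i}/(\sqrt n\,|z_{<i}|)$, padded with zeros. Then $\|A\|_{HS} = R$, $z - Az = (1, 0, \dots, 0)$, and $|z|^2 = (1 + R^2/n)^n$. The claim follows from $|z| \le \Lip(S_f)|z - Az|$.
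\end{proof}

Second, neither of our two hypotheses can be omitted. In both of the following examples, $X = \ell^2$.

\paragraph{Self-adjointness.} Let $U$ be the unilateral shift. The line $\R U$ is the RKHS of $K(x,y)c = \langle Uy, c\rangle Ux$, whose values are not self-adjoint. Its elements satisfy $\Lip(f) \le \|f\|$, and $\id - tU$ is injective for all $t$. However, $\id - U$ is not surjective.

\paragraph{The Lipschitz condition.} For $c \in \ell^2$, let $f(x)_0 = 0$ and $f(x)_{i+1} = c_i x_i^2$. These maps form the RKHS of a diagonal kernel, which is Lipschitz on bounded sets. Each $\id - f$ is injective, being triangular. For $c_i = 2^{-i}$ and $g = (2, 0, 0, \dots)$, the equation $x = g + f(x)$ forces $x_i = 2^{i+1}$, so it has no solution in $X$.

\subsection{Machines without a filtration}

In both constructions of~\cite{VB20}, the orthogonal projections $\pi$ of the filtration satisfy $\pi f = \pi f\pi$ for all $f \in H$. Corollary~\ref{cor:characterization} also applies when there is no such projection. As an example, we close a scalar neural ODE into a loop, feeding its output back with the opposite sign.

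Let $X = L^2([0,1])$ and
\begin{equation*}
    (Gv)(t) = \frac12\int_0^1 \sign(t-s)\,v(s)\,ds.
\end{equation*}
Thus $w = Gv$ is the primitive of $v$ with $w(0) = -w(1)$. The operator $G$ is injective and skew-adjoint, so its range is dense. Let $k(a,b) = e^{-(a-b)^2/2}$, with RKHS $H_k$, and let $M_c$ denote multiplication by a function $c$.

\begin{proposition}
    \label{prop:loop}
    The kernel $K(x,y) = GM_{k(x(\cdot), y(\cdot))}G^*$ is a $\frac12$-Lipschitz kernel machine with $\tr K(x,x) = 1/4$. The only orthogonal projections $\pi$ such that $\pi f = \pi f\pi$ for all $f \in H$ are $0$ and $\id$.
\end{proposition}
\begin{proof}
    The elements of $H$ are the maps $f(x) = G[s \mapsto \sigma_s(x(s))]$, with $\sigma \in L^2([0,1]; H_k)$. As $\Lip(\sigma_s) \le \|\sigma_s\|$ and $\|Gv\|_\infty \le \frac12\|v\|_1$, the kernel is $\frac12$-Lipschitz. Its trace is $\|G\|_{HS}^2 = 1/4$.

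    If $x - f(x) = y - f(y)$, then $z = x - y$ is absolutely continuous, with $|z'(s)| \le \|\sigma_s\|\,|z(s)|$ and $z(0) = -z(1)$. So $z$ vanishes somewhere, and then everywhere by Gr\"onwall's lemma. By Corollary~\ref{cor:characterization}, $K$ is a kernel machine.

    Choosing $\sigma_s(a) = c(s)\,a\,e^{-a^2/2}$ gives $df_0 = GM_c$. Hence $V = \ker\pi$ is invariant under $GM_c$ for all bounded $c$. Suppose $0 \neq v \in V$. The continuous function $Gv \in V$ has no zeros on some closed interval $I$ of positive length. Taking $c = \mathbf 1_I/Gv$ shows that $w = G\mathbf 1_I \in V$. Since $w$ vanishes only at the midpoint of $I$, the functions $cw$ are dense in $X$, and so are their images $G(cw) \in V$. Thus $V = X$.
\end{proof}

\paragraph{A planar example.}
The same criterion applies to partial differential equations. For $q \in L^2(\C)$, consider
\begin{equation*}
    L_q\colon \dot H^{1/2}(\C) \to \dot H^{-1/2}(\C), \qquad L_q u = \bar\partial u + q\bar u.
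\end{equation*}
A short argument shows that $L_q u = 0$ has no nonzero solution in $L^4$~\cite[Lemma~3.2]{NRT}. Nachman, Regev, and Tataru prove by concentration compactness that
\begin{equation*}
    \Gamma(R) = \sup\{\|L_q^{-1}\| : \|q\|_2 \le R\}
\end{equation*}
is finite~\cite[Thm.~1.1]{NRT}. This is a key step in their nonlinear Plancherel theorem. Corollary~\ref{cor:characterization} derives it from uniqueness alone, with the correct order of growth.

\begin{proposition}
    There are constants $c, C > 0$ such that $ce^{R^2/\pi} \le \Gamma(R) \le Ce^{CR^2}$ for all $R > 0$.
\end{proposition}
\begin{proof}
    We view $X = \dot H^{1/2}(\C)$ as a real Hilbert space of $\R^2$-valued functions. The map $\bar\partial\colon X \to \dot H^{-1/2}$ is an isomorphism. By Sobolev embedding and duality, $X \subset L^4$ and $G = \bar\partial^{-1}\colon L^{4/3} \to X$ is bounded. The maps $x \mapsto G(Qx)$, for $Q \in L^2(\C; \R^{2\times2})$, form the RKHS of
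    \begin{equation*}
        K(x,y) = GM_{x\cdot y}G^*,
    \end{equation*}
    where $x\cdot y$ is the pointwise scalar product. This kernel has self-adjoint values, and it is Lipschitz by H\"older's inequality.

    If $z = G(Qz)$, let $\tilde q = -Qz/\bar z$ where $z \neq 0$, and $\tilde q = 0$ elsewhere. Then $\tilde q \in L^2$ and $L_{\tilde q}z = 0$, so $z = 0$. Hence $K$ is a kernel machine. Now $L_q = \bar\partial(\id - GQ)$, where $Qu = -q\bar u$ has norm $\sqrt2\,\|q\|_2$. The upper bound follows from~\eqref{eq:universal}.

    For the lower bound, let $T = 2R^2/\pi$. Let $u(\zeta) = \min\{e^T, 1/|\zeta|\}$ on the unit disk, and $u(\zeta) = \max\{2 - |\zeta|, 0\}$ outside. Let $q = -\bar\partial u/u$ on the disk, and $q = 0$ outside. Then $\|q\|_2^2 = \pi T/2 = R^2$. The function $L_q u \in L^{4/3}$ does not depend on $T$, whereas $\|u\|_4 \ge e^{T/2}$.
\end{proof}

\subsection{Hammerstein machines}

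We end by showing that the principle extends beyond Hilbert spaces. Consider a field of neurons indexed by a $\sigma$-finite measure space $\Omega$. Let
\begin{equation*}
    1 \le r < s < \infty, \qquad 1/p = 1/r - 1/s.
\end{equation*}
The wiring is a bounded linear map $G\colon L^r(\Omega; \R^k) \to L^s(\Omega; \R^l)$, of norm $\lambda > 0$. An {\em activation with gain $c \in L^p$} is a measurable map $\sigma\colon \Omega\times\R^l \to \R^k$ such that $\sigma(\cdot, 0) \in L^r$ and each $\sigma(\omega, \cdot)$ is $c(\omega)$-Lipschitz. It defines a Lipschitz endofunction $f(x) = \sigma(\cdot, Gx)$ of $L^r$. In this subsection, $|\cdot|$ denotes the pointwise Euclidean norm.

\begin{theorem}
    \label{thm:hammerstein}
    Assume that $\id - f$ is injective for every linear activation with gain in $L^p$. Then every activation with gain $c \in L^p$ defines a machine, and
    \begin{equation*}
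        \Lip(S_f) \le 4\exp\bigl(C\lambda^p\|c\|_p^p\bigr),
    \end{equation*}
    where $C$ depends only on $r$ and $s$.
\end{theorem}
\begin{proof}
    By rescaling, we may take $\lambda = 1/2$. No nonzero $v \in L^r$ satisfies $|v| \le 2c|Gv|$: otherwise $v = QGv$ for a field $Q$ of matrices of rank at most one and norm at most $2c$, against the assumption.

    Fix distinct $x, y \in L^r$. Let $z = x - y$, $\xi = f(x) - f(y)$, $e = z - \xi$, and $a = |Gz|$. Then $|\xi| \le ca$, so $e \neq 0$. Let $\gamma = s/r$. For $0 < t < \|z\|_r$, consider the set
    \begin{equation*}
        B_t = \{2\gamma t^{\gamma-1}|\xi| > a^\gamma\}.
    \end{equation*}
    For $w \in L^r$, let $\mu_w = 1$ on $B_t \cup \{a = 0\}$, and $\mu_w = \min\{1, (2|Gw|/a)^\gamma\}$ elsewhere. Define $T(w) = -e - \mu_w\xi$. Pointwise,
    \begin{equation*}
        |T(w) - T(\tilde w)| \le \frac{\bigl|\,|2Gw|^\gamma - |2G\tilde w|^\gamma\bigr|}{2\gamma t^{\gamma-1}}.
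    \end{equation*}
    By differentiation along segments and H\"older's inequality, $b \mapsto |b|^\gamma$ is $\gamma t^{\gamma-1}$-Lipschitz from the ball of radius $t$ in $L^s$ to $L^r$. So $T$ is $\frac12$-Lipschitz on the ball $\|w\|_r \le t$.

    If $\|T(0)\|_r \le t/2$, then $T$ has a fixed point $w$ in this ball. The function $v = z + w = (1 - \mu_w)\xi$ is nonzero, and it vanishes unless $|Gw| < a/2$. Hence $|v| \le 2c|Gv|$, a contradiction. As $T(0) = -e - \xi\mathbf 1_{B_t}$, we conclude that
    \begin{equation*}
        \int_{B_t}|\xi|^r \ge (t/4)^r \quad\text{whenever } 4\|e\|_r < t < \|z\|_r.
    \end{equation*}
    We multiply by $t^{-r-1}$ and integrate in $t$. Since $r\gamma/(\gamma-1) = p$, Fubini's theorem gives
    \begin{equation*}
        4^{-r}\log\frac{\|z\|_r}{4\|e\|_r}
        \le \frac1r\int_{\{a>0\}}|\xi|^r\left(\frac{2\gamma|\xi|}{a^\gamma}\right)^{r/(\gamma-1)}
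        \le \frac{(2\gamma)^{r/(\gamma-1)}}{r}\,\|c\|_p^p.
    \end{equation*}
    The same estimate holds for $\tau f$, with $\tau \in [0,1]$, and Lemma~\ref{lem:continuity} completes the proof.
\end{proof}

\section{Conclusions}

For Lipschitz kernels with self-adjoint values, being a kernel machine is a property of pairs of points. Once collisions are excluded, stable states exist and obey the same kind of estimate as those of a layered network. A filtration is one way to exclude collisions, and any other uniqueness argument serves equally well. When collisions do occur, their smallest cost is exactly the radius within which one can search freely.

Some questions remain. The best constant in the exponent of~\eqref{eq:universal} lies between $1/2$ and $2$, and we have not optimized the dependence on $\eta$ in~\eqref{eq:main}. Formula~\eqref{eq:radius} is exact, but we give no efficient procedure to evaluate it. Likewise, Lemma~\ref{lem:continuity} constructs stable states through nested iterations, and a fast solver for general Lipschitz kernel machines is still to be found.

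\end{document}
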